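# Quantile Regression with Interactive Fixed Effects of Arbitrary Magnitude

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study $N\times T$ panels whose conditional quantile is a linear index plus a low-rank common component. I construct an estimator whose error bound does not depend on the size, coherence or conditioning of that component. The outcomes are independent and have some probability mass within a common distance $\sigma$ on each side of the quantile; they need no moments. The regressors are bounded and of high rank, and a bound on the number of factors is known. With the numbers of factors and regressors fixed, the squared error of the slope and the mean squared error of the common component, truncated cell by cell at $\sigma^2$, are $O(\sigma^2\log^6(NT)/\min\{N,T\})$, uniformly in the quantile level. The second rate is minimax up to the logarithmic factor, and the truncation cannot be removed. The estimator uses convex programs and singular value decompositions, whose number is polynomial in $N$, $T$ and the logarithm of a bound on the signal-to-noise ratio. In contrast, nuclear norm penalized median regression with a penalty of the usual order can be inconsistent in the same loss, even with one factor and bounded errors.

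**Keywords:** Quantile regression, interactive fixed effects, robust principal components, incoherence, minimax rate.

## 1 Introduction

A factor model should become easier to estimate as its noise shrinks. Least squares behaves this way. If $Y=L_0+V$ and $\operatorname{rank}(L_0)\le r$, principal components have squared error at most $8r\|V\|^2$, whatever $L_0$ is. Quantile methods are meant for data on which $\|V\|$ is too large for this bound to help. Their existing guarantees, however, depend on the size or the shape of $L_0$.

Take the location shift model $Y_{it}=X_{it}'\beta_0+F_t'\Lambda_i+\sigma\epsilon_{it}$ with Cauchy errors. Feng (2019) minimizes the check loss plus a nuclear norm penalty subject to $\|L\|_\infty\le\alpha$. His bound on the mean squared error is proportional to $\alpha^4\log(NT)/(N\wedge T)$. The factor $\alpha$ enters because the expected check loss has curvature only within a distance of order $\sigma$ from the truth. The bound thus loses its content when the factors are large relative to the noise, or when units differ greatly in size. This paper asks whether a tractable quantile estimator can work for every low-rank matrix.

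The answer is yes. Suppose that the outcomes are independent and have mass within $\sigma$ on each side of the quantile, that the regressors are bounded and of high rank, and that a bound $r$ on the rank is known. For fixed $r$ and a fixed number of regressors, Theorem 1 gives, with high probability,

$$
\|\hat\beta-\beta_0\|^2+\frac1{NT}\sum_{i,t}\Big[(\hat L_{it}-L_{0,it})^2\wedge\sigma^2\Big]=O\Big(\frac{\sigma^2\log^6(NT)}{N\wedge T}\Big).
$$

In particular, only $O((N\vee T)\log^6(NT))$ cells are missed by $\sigma$ or more. The size of $L_0$ affects the running time alone, through its logarithm. The theorem is uniform in the quantile level and also allows cells to be missing at random.

Two lower bounds accompany it. Every estimator can be made to miss an order of $r(N\vee T)$ cells by $\alpha$, so the truncation is necessary and the rate for $\hat L$ is nearly optimal. Also, the nuclear norm estimator can miss half of the cells of a rank-one matrix. A sharper analysis of that estimator therefore could not give Theorem 1.

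The new estimator repeatedly fits the current residuals after rescaling their rows and columns. Its analysis has three parts. First, the large entries of a low-rank error matrix lie under a hyperbola once rows and columns are suitably ordered, and a convex program detects when this region is too big. Second, offending rows and columns receive smaller weights, which are later restored. A potential function shows that nearly all weights return to one, however many rescalings this takes. Third, each run leaves out a few rows and columns. Combining runs that balance the two differently leaves out only a nearly linear number of cells.

The paper belongs to the literature on quantile panels with interactive fixed effects. Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021) analyze nonconvex estimators on compact parameter spaces, with densities bounded below on compact sets. Feng (2019) and Belloni et al. (2023) use convex relaxations. The 2021 revision of Feng's paper has a variant without the constraint $\|L\|_\infty\le\alpha$, under additional conditions. For the mean counterpart see Bai (2009) and Moon and Weidner (2019).

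It also contributes to robust principal component analysis. Candès et al. (2011), Bai and Feng (2019) and Wang and Fan (2022) assume incoherent singular vectors. Two results that avoid this assumption are closest to mine. For symmetric errors without moments, d'Orsi et al. (2021) obtain mean squared error of order $(\sigma+\alpha)^2r/N$ in square arrays. Kelner et al. (2023) complete an arbitrary low-rank matrix on 99% of its rows and columns, with an error governed by the Frobenius norm of the noise. Theorem 1 depends on neither $\alpha$ nor the norm of the noise, and its exceptional set has nearly minimal size. When $\alpha$ is comparable to $\sigma$, the earlier bounds are better in their logarithmic factors and in $r$.

Several tools are borrowed. Kelner et al. (2023) reduce the error geometrically and show that the large entries of a low-rank matrix are confined to few rows and columns. Lemma 1 refines this observation using barycentric spanners (Awerbuch and Kleinberg, 2008). The rescalings are inspired by Forster (2002) and by leverage score reweighting (Chen et al., 2015; Cohen et al., 2015). Srebro, Alon and Jaakkola (2004) count sign patterns of low-rank matrices, as I do in Lemma A1. The scale is selected by the method of Lepski (1991).

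Section 2 defines the model and the estimator. Section 3 studies the exceptional set. Section 4 states the main results, Section 5 the lower bounds, and Section 6 concludes. The proofs are in Appendices A to D.

### Notation

The symbols $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the operator (or Euclidean), nuclear, Frobenius, entrywise $\ell_1$ and maximum norms. Let $n=N\vee T$ and $\ell=\log_2(NT)$, with $N,T\ge2$. The matrix with entries $X_{it}'v$ is $X\cdot v$. Finally,

$$d(G)=\Big(\sum_{i,t}G_{it}^2\wedge1\Big)^{1/2}.$$

This function satisfies the triangle inequality, and $d(G)\le\|G\|_F$.

## 2 The Model and the Estimator

I condition on the $p$ regressors and on the fixed effects. For each $u$ in a set $\mathcal U\subset(0,1)$,

$$
Y=X\cdot\beta_0(u)+L_0(u)+V(u),\qquad \operatorname{rank}(L_0(u))\le r, \tag{2.1}
$$

where $r\ge1$ and the $u$-quantile of $V_{it}(u)$ is zero. The regressors are always observed. The outcome $Y_{it}$ is observed when $\Omega_{it}=1$, which has known probability $\pi$. A balanced panel has $\pi=1$. I usually suppress $u$.

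The estimator takes as inputs $r$, the constants $c,\kappa\in(0,1]$ of Assumptions 2 and 3, and a search range $[\underline\sigma,\alpha]$. Let $K=C_0\max\{r,p,1/c,1/\kappa\}$, where $C_0$ is a sufficiently large absolute constant. Throughout, except in Section 5, I suppose that

$$
\varepsilon^2\equiv\frac{K^{180}\ell^6}{\pi(N\wedge T)}\le1. \tag{2.2}
$$

The tuning constants, whose exponents I have not optimized, are

$$
\begin{aligned}
&H=K^{48}\ell n/\pi, && g=H/K^5, && R_1=K^2\sqrt H, && B=K^9,\\
&\eta=K^{12}\sqrt{H\ell}, && \tau=64\eta, && R_2=K^{10}\sqrt\ell\,\tau, && \mu=\eta^2/R_2,\\
&h=\eta/\sqrt{NT}, && P=K^{64}\ell^2H, && A=K^{30}\ell, && E=4A\sqrt{\ell P}.
\end{aligned}
$$

Condition (2.2) gives

$$
A^2P=\frac{\varepsilon^2NT}{K^8\ell},\qquad h=\frac{\varepsilon}{K^{54}\ell^2}\le1,\qquad \pi(N\wedge T)\ge K^{180}\ell^6. \tag{2.3}
$$

A *state* consists of a scale $s>0$, a pilot slope $\tilde\beta$, weights $a_i,b_t\in(0,1]$ and a matrix $M$. For any matrix $G$, let $G^w$ have entries $a_ib_tG_{it}/s$. Put $Z=(Y-X\cdot\tilde\beta-M)^w$, and let $\xi(\delta)$ have entries $a_ib_tX_{it}'\delta$. For $\theta\in\{0,2\}$, define the convex function

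$$
Q_\theta(G)=\frac1\pi\sum_{i,t}\Omega_{it}\int_0^{G_{it}}\big(\mathbb 1\{Z_{it}\le y+\theta\operatorname{sgn}y\}-u\big)\,dy .
$$

Up to a constant and the factor $1/\pi$, $Q_0$ is the check loss of $Z-G$. The function $Q_2$ is the same loss after the entries of $Z$ are soft-thresholded at 2. All convex programs below need only be solved to additive error one.

**One run.** Fix $s$, $\tilde\beta$ and integers $m_1,m_2\le NT$ with $m_1m_2\ge P$. Start from $M=0$, $b_t=1$ and $a_i=2^{-J}$, where $J=\lceil\log_2(NT\alpha/s)\rceil$. Repeat the following cycle.

1. *Screen.* Minimize $Q_2(D)$ subject to $\|D\|_\infty\le1$ and $\|D\|_*\le R_1$. Let $\tilde D=U_1\Sigma U_2'$ be a singular value decomposition of the solution. Call $Q_2(\tilde D)\le-3g$ an *alarm*. After an alarm, halve the weights of the $m_1$ rows with the largest diagonal entries of $U_1\Sigma U_1'$ and of the $m_2$ columns with the largest diagonal entries of $U_2\Sigma U_2'$ (all of them, if there are fewer). Repeat until there is no alarm.
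2. *Fit.* Let $(\hat\delta,\hat D)$ minimize $Q_0(\xi(\delta)+D)$ subject to $\|\delta\|\le h$, $\|D\|_\infty\le B$ and $\|D\|_*\le R_2$.
3. *Check.* Call a row or column *active* if its weight is one. If at most $Am_1$ rows and at most $Am_2$ columns are inactive, stop. Return $M$, the active sets and the slope $\tilde\beta+s\hat\delta$.
4. *Update and balance.* Change $M$ so that $M^w$ increases by $\hat D$. Write $G=M^w$. While some row has $[G(G'G+\mu^2I)^{-1}G']_{ii}>1/m_1$, or some column has $[G'(GG'+\mu^2I)^{-1}G]_{tt}>1/m_2$, halve the weight of one such row or column and recompute $G$.
5. *Project.* Change $M$ so that $M^w$ is replaced by its best approximation of rank at most $r$.
6. *Restore.* Double every weight that is below one.

The run is aborted if the number of alarms, halvings in Step 4 and completed cycles exceeds $2NT(NJ+9)$.

**One scale.** Given $s$ and $\tilde\beta$, perform the runs with $m_1=2^j$ and $m_2=\lceil P/2^j\rceil$ for $j=0,\dots,\lceil\log_2N\rceil$. Copy row $i$ of $L_s$ from the run with the largest $j$ in which that row ends active. If there is no such run, set the row to zero. Let $\beta_s$ be the slope returned by the run with $\kappa^2N/(8A)<2^j\le\kappa^2N/(4A)$.

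**The estimator.** Begin with $s=\alpha/h$ and $\tilde\beta=0$. After computing $(\beta_s,L_s)$, halve $s$ and use $\beta_s$ as the next pilot. Stop once $s<\underline\sigma$ or a run is aborted. Let $(\hat\beta,\hat L)=(\beta_s,L_s)$ for the smallest completed scale $s$ such that, for all larger scales $s'$,

$$
\|\beta_s-\beta_{s'}\|\le hs',\qquad d\big((L_s-L_{s'})/s'\big)\le2E. \tag{2.4}
$$

## 3 The Exceptional Set

Let $\Delta=(L_0-M)^w$ be the rescaled error. A run will keep $d(\Delta)\le\tau$. This limits the number of large entries of $\Delta$, but not their size. The first lemma describes where they can lie.

**Lemma 1.** *Let $\Delta$ be any matrix of rank at most $k$. Its rows can be divided into layers $1,2,\dots$ of at most $k$ rows each, and likewise its columns, with the following property. If row $i$ is in layer $\varphi_i$ and column $t$ is in layer $\psi_t$, then every block formed by a row layer $\varphi\le\varphi_i$ and a column layer $\psi\le\psi_t$ has an entry of absolute value at least $|\Delta_{it}|/k^2$. In particular,*

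$$
\text{at least }\varphi_i\psi_t\text{ entries of }\Delta\text{ have absolute value at least }|\Delta_{it}|/k^2. \tag{3.1}
$$

*Proof.* See Appendix A. □

The layers are unknown. The screening step controls them under two assumptions.

**Assumption 1** (Sampling). *The $Y_{it}$ are independent. The $\Omega_{it}$ are i.i.d. Bernoulli$(\pi)$ and independent of $Y$. Also, $\|X_{it}\|\le1$.*

**Assumption 2** (Local Mass). *For each $u\in\mathcal U$ there is $\sigma=\sigma(u)>0$ such that, for all $i$, $t$ and $x\in(0,1]$,*

$$
\mathbb P(V_{it}(u)\le\sigma x)\ge u+cx,\qquad \mathbb P(V_{it}(u)\le-\sigma x)\le u-cx .
$$

Assumption 2 holds if the density of $V_{it}(u)$ is at least $c/\sigma$ on $[-\sigma,\sigma]$. It allows atoms, asymmetry and arbitrary tails, all differing across cells. If it holds for one $\sigma$, it holds for every larger one. The estimator does not use $\sigma$.

Call a state *regular* if

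$$
s\ge\sigma,\qquad \|\beta_0-\tilde\beta\|\le hs,\qquad \operatorname{rank}(M)\le r,\qquad d(\Delta)\le\tau .
$$

In a regular state, apply Lemma 1 to $\Delta$ with $k=2r$. Define the *exceptional set*

$$
S=\{(i,t):2^{\lfloor\log_2\varphi_i\rfloor}\psi_t<H\},
$$

and let $D^\circ$ equal $\Delta$ outside $S$ and zero on $S$.

The index $j=\lfloor\log_2\varphi_i\rfloor$ takes at most $\ell$ values. Each value belongs to at most $k2^j$ rows, and these rows meet $S$ in a common set of at most $kH/2^j$ columns. Hence

$$
|S|\le k^2H\ell,\qquad \operatorname{rank}(D^\circ)\le k\ell,\qquad S\subset\{\varphi_i\psi_t<2H\}. \tag{3.2}
$$

**Lemma 2.** *Under Assumptions 1 and 2, with probability at least $1-2e^{-n}$, the following holds for all $u\in\mathcal U$ and all regular states.*

*(i) After an alarm, the halved rows and columns contain at least $g$ cells that had $|\Delta_{it}|\ge1$.*

*(ii) If there is no alarm, then $\|D^\circ\|_\infty\le B$ and $\|D^\circ\|_*\le R_2$.*

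*Proof.* See Appendix A. □

An alarm thus shrinks many large errors. In its absence, the error outside $S$ is feasible in Step 2.

## 4 The Main Results

Two more assumptions are needed.

**Assumption 3** (High-Rank Regressors). *For all $v\in\mathbb R^p$ and all $G$ of rank at most $\sqrt{N\wedge T}$, $\|X\cdot v-G\|_F\ge\kappa\sqrt{NT}\|v\|$.*

**Assumption 4** (Search Range). *For all $u\in\mathcal U$, $\underline\sigma\le\sigma(u)\le\alpha$, $\|\beta_0(u)\|\le\alpha$ and $\|L_0(u)\|_\infty\le\alpha$.*

Assumption 3 concerns the regressors alone and is empty when $p=0$. For fixed $p$, it holds with probability approaching one if the regressors are matrices of bounded rank plus bounded i.i.d. vectors with nonsingular covariance. An intercept is absorbed in $L_0$. Assumption 4 only tells the algorithm where to start and stop. The range may be as wide as one likes without changing the error bound.

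**Theorem 1.** *Suppose Assumptions 1–4 and condition (2.2) hold. With probability at least $1-2e^{-n}$, simultaneously for all $u\in\mathcal U$,*

$$
\|\hat\beta(u)-\beta_0(u)\|\le\frac{\sigma(u)\,\varepsilon}{\ell^2},\qquad
\frac1{NT}\sum_{i,t}\Big[\big(\hat L_{it}(u)-L_{0,it}(u)\big)^2\wedge\sigma(u)^2\Big]\le\sigma(u)^2\varepsilon^2. \tag{4.1}
$$

*Moreover, $\operatorname{rank}(\hat L(u))\le2r\ell$. For each $u$, the number of convex programs and singular value decompositions used is at most a fixed polynomial in $N$, $T$ and $\log(\alpha/\underline\sigma)$.*

*Proof.* See Appendix B. □

The singular values and singular vectors of $L_0(u)$ are unrestricted. Uniformity requires no smoothness of $\beta_0(\cdot)$ or $L_0(\cdot)$, and the rank may change with $u$. The average bound also implies a bound for individual cells.

**Corollary 1.** *On the event of Theorem 1, for each $u\in\mathcal U$ the rows and columns can be ordered so that, for all $i$ and $t$,*

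$$
|\hat L_{it}-L_{0,it}|\wedge\sigma\le\sigma\,(3r\ell)^3\,\varepsilon\sqrt{\frac{NT}{i\,t}} .
$$

To see this, apply Lemma 1 to $\hat L-L_0$ with $k=\lfloor3r\ell\rfloor$ and sort by layers. Then $\varphi_i\psi_t\ge it/k^2$, and the claim follows from (3.1) and (4.1).

The theorem also covers errors with an atom at zero. Suppose $\mathbb P(V_{it}>0)\le1-u-c$ and $\mathbb P(V_{it}<0)\le u-c$. Then Assumption 2 holds for every $\sigma>0$. If $L_0$ has integer entries, take $\sigma=\underline\sigma=1/2$. Under the remaining conditions of Theorem 1, rounding $\hat L$ recovers all but $K^{180}\ell^6n/\pi$ entries exactly.

## 5 Two Lower Bounds

Both results concern the median, with no regressors.

**Proposition 1.** *Let $c=1/4$, $0<\sigma\le\alpha$ and $r\lfloor1/\pi\rfloor\le N\wedge T$. For every estimator $\check L$ there is a model satisfying (2.1), Assumptions 1 and 2, and $\|L_0\|_\infty\le\alpha$, in which*

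$$
\mathbb E\,\#\{(i,t):|\check L_{it}-L_{0,it}|\ge\alpha\}\ge\frac{r(N\vee T)}{8\pi}.
$$

*Proof.* See Appendix D. □

The truncated risk is therefore at least $\sigma^2r/(8\pi(N\wedge T))$. For fixed $r$, this matches (4.1) up to a factor of order $\ell^6$. The untruncated risk is at least $\alpha^2r/(8\pi(N\wedge T))$, in line with the observation of d'Orsi et al. (2021) that it must depend on $\alpha$.

Next consider the estimator of Feng (2019) in a balanced panel,

$$
\check L\in\arg\min_{\|L\|_\infty\le\alpha}\ \frac1{2NT}\|Y-L\|_1+\lambda\|L\|_* . \tag{5.1}
$$

His penalty is a constant multiple of $\sqrt{N\vee T}/(NT)$.

**Proposition 2.** *Let $q\ge2$ and $m\ge0$ be integers, $N=T=q2^m$ and $\lambda=\sqrt{qN}/(2NT)$. There is a rank-one matrix $L_0$ with the following property. For every $V$ with $\|V\|_\infty\le1$ and every $\alpha\in[\|L_0\|_\infty,\infty]$, every solution of (5.1) satisfies $|\check L_{it}-L_{0,it}|>1$ in at least $(1-1/q)NT$ cells.*

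*Proof.* See Appendix D. □

With errors uniform on $[-1,1]$, the truncated loss of (5.1) is thus at least $1/2$ along these sample sizes, while that of $\hat L$ tends to zero. The entries of $L_0$ in this example span a very wide range.

## 6 Concluding Remarks

Under independence and a local mass condition, a low-rank quantile matrix of any size and shape can be estimated by convex programs at nearly the minimax rate in truncated loss. With bounded high-rank regressors, the slope can be estimated at the same time.

The construction has limitations. It needs an upper bound on the rank, and its dependence on that bound is a polynomial of high degree. The tuning constants serve the proof and are too large for practical use. I claim neither optimality nor a limiting distribution for the slope. I also do not know whether (5.1) satisfies a bound like (4.1) when $\alpha/\sigma$ is only polynomial in $N$ and $T$.

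## Appendix A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Among the rows not yet assigned, choose a basis of their span with the largest volume. Add other unassigned rows until there are $k$ or none remain, and call the result the next layer. By Cramer's rule, every row in this or a later layer is a combination of the basis rows with coefficients in $[-1,1]$. Treat the columns in the same way. For each block in the statement, $\Delta_{it}$ is then a combination of its at most $k^2$ entries with coefficients in $[-1,1]$. □

Lemma 2 rests on two further results. Let $\bar Q_\theta(G)$ be the expectation of $Q_\theta(G)$ with the state and $G$ held fixed.

**Lemma A1.** *Under Assumption 1, with probability at least $1-2e^{-n}$, the following holds for all $u\in(0,1)$ and all states with $\operatorname{rank}(M)\le r$. On the feasible set of Step 1, $|Q_2(D)-\bar Q_2(D)|\le g$. On the feasible set of Step 2, $|(Q_0-\bar Q_0)(\xi(\delta)+D)|\le H\ell$.*

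**Lemma A2.** *In the setting of Lemma 1, suppose $|\Delta_{it}|>k^2\gamma$ for some cell and some $\gamma>0$. Let $\varphi\le\varphi_i$ and $\psi\le\psi_t$ be positive integers. There are vectors $x,y$ with entries in $[0,1]$ such that $D=\operatorname{diag}(x)\Delta\operatorname{diag}(y)/\gamma$ has at most $k^2\varphi\psi$ nonzero entries, $\|D\|_\infty\le1$ and $\|D\|_1\ge\varphi\psi/(128k^4)$.*

*Proof.* See Appendix C. □

The rest of Appendices A and B is deterministic on the event of Lemma A1. Since that event is uniform over states, the states may depend on the data.

*Proof of Lemma 2.* Let $\delta_0=(\beta_0-\tilde\beta)/s$ and $z=\Delta+\xi(\delta_0)$. Then $Z=z+V^w$ and $\|z-\Delta\|_\infty\le h\le1$. Let $F_{it}$ be the distribution function of $Z_{it}$ for a fixed state. Since $a_ib_t/s\le1/\sigma$, Assumption 2 gives

$$
\operatorname{sgn}(y-z_{it})\,(F_{it}(y)-u)\ge c\,(|y-z_{it}|\wedge1). \tag{A.1}
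$$

For $\|D\|_\infty\le1$, the contribution of cell $(i,t)$ to $\bar Q_2(D)$ therefore has three properties:

- its absolute value is at most $|D_{it}|$;
- it is nonnegative if $|\Delta_{it}|<1$;
- it is at most $-c|D_{it}|$ if $|\Delta_{it}|\ge5$ and $D_{it}\Delta_{it}\ge0$.

(i) An alarm implies $\bar Q_2(\tilde D)\le-2g$. By the first two properties, the sum of $|\tilde D_{it}|$ over the cells with $|\Delta_{it}|\ge1$ is at least $2g$. There are at most $\tau^2$ such cells.

By the Cauchy–Schwarz inequality, $\tilde D_{it}^2\le(U_1\Sigma U_1')_{ii}(U_2\Sigma U_2')_{tt}$. Both matrices have trace at most $R_1$. Outside the halved rows and columns, it follows that

$$|\tilde D_{it}|\le R_1/\sqrt{m_1m_2}\le R_1/\sqrt P\le g/\tau^2 .$$

Those cells contribute at most $g$ to the sum. Every other cell contributes at most one, which proves (i).

(ii) Suppose $|\Delta_{it}|>B$ for a cell outside $S$, so that $\varphi_i\psi_t\ge H$. Lowering one of the two layer numbers by one at most halves their product. We can thus choose $\varphi\le\varphi_i$ and $\psi\le\psi_t$ with $H\le\varphi\psi\le2H$.

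Apply Lemma A2 with $\gamma=K^7$. The resulting $D$ has rank at most $k$, so $\|D\|_*\le\sqrt{2k^3H}\le R_1$. It satisfies $D_{it}\Delta_{it}\ge0$ in all cells, and $|D_{it}|\le5/\gamma$ wherever $|\Delta_{it}|<5$. Hence

$$
\bar Q_2(D)\le-c\|D\|_1+\frac{10k^2\varphi\psi}{\gamma}\le-\Big(\frac c{128k^4}-\frac{10k^2}{K^7}\Big)\varphi\psi\le-9g .
$$

Then $Q_2(D)\le-8g$, which forces an alarm. This contradiction proves $\|D^\circ\|_\infty\le B$.

It follows that $\|D^\circ\|_F\le B\,d(\Delta)\le B\tau$. By (3.2), $\|D^\circ\|_*\le\sqrt{k\ell}\,B\tau\le R_2$. □

## Appendix B Proof of Theorem 1

Lemmas 3 and 4 analyze one cycle. Lemma 5 shows that a run stops, and Lemma 6 treats the slope. In Lemmas 3 and 4 the state at Step 2 is regular, and $\Delta$, $S$, $D^\circ$ and the layers refer to that state.

**Lemma 3** (Fit). *Let $\hat G=\xi(\hat\delta)+\hat D$ and $G^\circ=\xi(\delta_0)+D^\circ$. Then $\|\hat G-G^\circ\|_F\le\eta/K$ and $\|\hat D-D^\circ\|_F\le3\eta$.*

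*Proof.* The pair $(\delta_0,D^\circ)$ is feasible by Lemma 2(ii). Lemma A1 then gives $\bar Q_0(\hat G)-\bar Q_0(G^\circ)\le2H\ell+1\le3H\ell$.

Put $e_{it}=|\hat G_{it}-G^\circ_{it}|$, which is at most $4B$. Outside $S$ we have $G^\circ_{it}=z_{it}$. By (A.1), such a cell contributes at least

$$c\int_0^{e_{it}}(y\wedge1)\,dy\ge \frac{c\,e_{it}^2}{8B}$$

to the difference. A cell in $S$ contributes at least $-4B$. Using (3.2),

$$
\|\hat G-G^\circ\|_F^2\le\frac{8B}c\big(3H\ell+4B|S|\big)+16B^2|S|\le K^{22}H\ell=\frac{\eta^2}{K^2}.
$$

The second claim follows because $\|\xi(\hat\delta-\delta_0)\|_F\le2h\sqrt{NT}=2\eta$. □

**Lemma 4** (Projection). *At the end of Step 4, $G=M^w$ is within Frobenius distance $12\eta$ of a matrix of rank at most $r$.*

*Proof.* Halving rows or columns does not increase the nuclear norm. So $G$ is a matrix of rank at most $r$ plus a matrix of nuclear norm at most $R_2$. Its singular values beyond the first $r$ therefore sum to at most $R_2$. Write $G=G_1+G_2$, where $G_1=U_1\Sigma U_2'$ collects the singular values that are at least $\mu$. Then

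$$\|G_2\|_F^2\le r\mu^2+\mu R_2\le4\eta^2 .$$

By the exit condition of Step 4, the rows of $U_1$ have squared norm at most $2/m_1$, and those of $U_2$ at most $2/m_2$. Delete the rows with $\varphi_i\le m_1/(4k)$ and the columns with $\psi_t\le m_2/(4k)$. These are at most $m_1/4$ rows and $m_2/4$ columns. The remaining parts $\bar U_1,\bar U_2$ thus satisfy $\bar U_j'\bar U_j\succeq I/2$.

Every remaining cell has $\varphi_i\psi_t>P/(16k^2)\ge2H$, so it lies outside $S$. On these cells, $L_0^w-G$ is $D^\circ-\hat D$ with some entries shrunk. By Lemma 3, $\bar U_1\Sigma\bar U_2'$ is within $3\eta+2\eta$ of a submatrix of $L_0^w$, which has rank at most $r$.

Multiply by the left inverses of $\bar U_1$ and $\bar U_2$, whose norms are at most $\sqrt2$. This shows that $\Sigma$, and hence $G_1$, is within $10\eta$ of a matrix of rank at most $r$. Adding $G_2$ completes the proof. □

**Lemma 5** (Termination). *If $s\ge\sigma$ and $\|\beta_0-\tilde\beta\|\le hs$, the state is regular throughout Steps 1–3 of every cycle, and the run stops without being aborted.*

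*Proof.* Initially $\|\Delta\|_F\le1$. Halving weights never increases $d(\Delta)$.

Consider a cycle that starts from a regular state. By (3.2), $d(\Delta-D^\circ)\le\sqrt{|S|}\le\eta$. Lemma 3 then gives $d(\Delta)\le4\eta$ after the update. Lemma 4 gives $d(\Delta)\le16\eta$ after Step 5. Step 6 multiplies each entry by at most four, so the next cycle starts with $d(\Delta)\le64\eta=\tau$.

To count the operations, define

$$
\Gamma=\sum_i\frac{\log_2(1/a_i)}{m_1}+\sum_t\frac{\log_2(1/b_t)}{m_2},\qquad
\Phi=\sum_{i,t}\log(1+\Delta_{it}^2),\qquad
\Psi=\log\det\Big(I+\frac{(M^w)'M^w}{\mu^2}\Big),
$$

and let $\Pi=\Gamma+9\Phi/g+2\Psi$. This quantity is nonnegative and starts at no more than $NJ+9$. Halving weights never increases $\Phi$ or $\Psi$.

*Alarms.* An alarm raises $\Gamma$ by at most 2. By Lemma 2(i), it lowers $\Phi$ by at least $g\log(8/5)\ge g/3$. So $\Pi$ falls by at least one.

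*Balancing.* Halving row $i$ in Step 4 raises $\Gamma$ by $1/m_1$. It multiplies the determinant in $\Psi$ by

$$1-\tfrac34\,[G(G'G+\mu^2I)^{-1}G']_{ii}<1-\frac3{4m_1}.$$

So $\Pi$ falls by at least $1/(2m_1)\ge1/(2NT)$. Columns are symmetric.

*The other operations.* The function $\log(1+x^2)$ has first derivative bounded by $2(|x|\wedge1)$ and second derivative at most 2. Adding a matrix $W$ to $\Delta$ therefore raises $\Phi$ by at most $2d(\Delta)\|W\|_F+\|W\|_F^2$.

- Subtracting $D^\circ$ only sets entries to zero. The update, which also adds $D^\circ-\hat D$, thus raises $\Phi$ by at most $6\eta^2+9\eta^2$.
- Step 5 raises $\Phi$ by at most $96\eta^2+144\eta^2$.
- Step 6 raises $\Phi$ by at most $15(16\eta)^2$, because $\log\frac{1+16x^2}{1+x^2}\le15(x^2\wedge1)$.

The total is $4095\eta^2\le\tau^2$.

Next, $x\mapsto\log(1+x^2/\mu^2)$ is $(1/\mu)$-Lipschitz. By Mirsky's inequality, the update moves the vector of singular values by at most $\|\hat D\|_*$ in $\ell_1$ norm. It thus raises $\Psi$ by at most $R_2/\mu$. Step 5 does not raise $\Psi$, and Step 6 raises it by at most $r\log16\le3r$. Altogether these operations raise $9\Phi/g+2\Psi$ by at most

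$$9\tau^2/g+2R_2^2/\eta^2+6r\le A-1 .$$

The run did not stop in Step 3, so more than $Am_1$ rows or more than $Am_2$ columns are inactive. Step 6 therefore lowers $\Gamma$ by more than $A$. Each completed cycle thus lowers $\Pi$ by at least one, in addition to the decreases from alarms and balancing. Since $\Pi\ge0$, all loops are finite, and the run has at most $2NT(NJ+9)$ counted operations. □

**Remark 1.** The size of $L_0$ enters only through the initial value of $\Pi$. The number of rows and columns left inactive depends on the increase of $9\Phi/g+2\Psi$ per cycle, which does not involve that size. This is why $\alpha$ is absent from (4.1).

**Lemma 6** (Separation). *Under the conditions of Lemma 5, $\|\beta_s-\beta_0\|\le hs/2$.*

*Proof.* In the run that defines $\beta_s$, $Am_1\le\kappa^2N/4$. By (2.3),

$$Am_2\le\frac{8A^2P}{\kappa^2N}+A\le\frac{\kappa^2T}4 .$$

Hence at most $\kappa^2NT/2$ cells lie outside the final active rectangle.

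Let $v=\hat\delta-\delta_0$. Write $\hat D-D^\circ=W_1+W_2$, where $W_1$ keeps the $\lfloor\sqrt{N\wedge T}\rfloor$ largest singular values. Since $\|\hat D-D^\circ\|_*\le2R_2$, (2.3) gives $\|W_2\|_F\le2R_2/(N\wedge T)^{1/4}\le\eta/K$.

On the active rectangle, $\xi(v)=X\cdot v$. By Lemma 3, $X\cdot v+W_1$ has Frobenius norm at most $2\eta/K$ there. Apply Assumption 3 to the matrix equal to $-W_1$ on the rectangle and zero elsewhere:

$$
\kappa^2NT\|v\|^2\le\frac{4\eta^2}{K^2}+\frac{\kappa^2NT}2\|v\|^2 .
$$

Thus $\|v\|\le\sqrt8\,h/(K\kappa)\le h/2$, and $\beta_s-\beta_0=sv$. □

*Proof of Theorem 1.* The first scale satisfies the conditions of Lemma 5 by Assumption 4. By Lemma 6 and induction, so does every scale $s\ge\sigma$. Fix such a scale. By Lemma 5, the output $M$ of each run satisfies

$$\sum_{i,t\text{ active}}\Big[\frac{(M_{it}-L_{0,it})^2}{s^2}\wedge1\Big]\le\tau^2 .$$

A row of $L_s$ copied from run $j$ is inactive in run $j+1$, unless run $j$ is the last, in which case $N\le2^j$. So at most $A2^{j+1}$ rows are copied from run $j$. They meet the inactive columns of that run in at most

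$$A2^{j+1}\cdot A(P/2^j+1)\le6A^2P$$

cells. At most $A$ rows are active in no run, because such rows are inactive in run 0. There are at most $2\ell$ runs. Consequently $\operatorname{rank}(L_s)\le2r\ell$ and

$$
d\big((L_s-L_0)/s\big)^2\le2\ell(\tau^2+6A^2P)+AT\le E^2. \tag{B.1}
$$

The rank bound holds by construction at every completed scale.

Let $s^*$ be the smallest scale that is at least $\sigma$, so that $s^*<2\sigma$. By (B.1), Lemma 6 and the triangle inequality, $s^*$ satisfies (2.4). The selected scale is therefore at most $s^*$. Comparing it with $s^*$ gives

$$
\|\hat\beta-\beta_0\|\le\tfrac32hs^*\le3h\sigma,\qquad d\big((\hat L-L_0)/\sigma\big)\le2\,d\big((\hat L-L_0)/s^*\big)\le6E .
$$

By (2.3), $3h\le\varepsilon/\ell^2$ and $36E^2\le\varepsilon^2NT$. This proves (4.1). The event of Lemma A1 does not depend on $u$.

Finally, $J$ and the number of scales are $O(\log(NT\alpha/\underline\sigma))$. There are at most $2\ell$ runs per scale, and the abort rule bounds the length of each. □

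## Appendix C Proofs of Lemmas A1 and A2

*Proof of Lemma A1.* Here $C$ denotes absolute constants that do not depend on $C_0$. I use three published results.

(a) *Talagrand's inequality* (Klein and Rio, 2005). Let $\mathcal S$ be the supremum, over a countable class, of absolute sums of centered functions of independent variables. Suppose the summands are bounded by $U$ and each sum has variance at most $v$. Then $\mathbb P(\mathcal S>2\mathbb E\mathcal S+C\sqrt{vx}+CUx)\le e^{-x}$.

(b) *Sign patterns* (Warren, 1968; Pollack and Roy, 1993). A family of $m$ polynomials of degree at most four in $\nu$ variables has at most $(Cm)^\nu$ sign patterns, zeros included.

(c) *The matrix Bernstein inequality* (Tropp, 2015). For independent Rademacher signs $e_{it}$, $\mathbb E\|(e_{it}\Omega_{it})\|\le C(\sqrt{\pi n\ell}+\ell)$.

Treat both programs together, with constraints $\|\delta\|\le h_*$, $\|D\|_\infty\le B_*$ and $\|D\|_*\le R_*$. The triple $(h_*,B_*,R_*)$ is $(0,1,R_1)$ or $(h,B,R_2)$. In both cases $\|\xi(\delta)\|_\infty\le1$, $\|\xi(\delta)\|_F\le R_*$ and $B_*\le NT$. Let $\vartheta$ collect $u$, $\delta$ and the state, and set

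$$
f_{it}(\vartheta,x)=\int_0^{\xi_{it}(\delta)+x}\big(\mathbb 1\{Z_{it}\le y+\theta\operatorname{sgn}y\}-u\big)\,dy .
$$

This function is continuous in $(\vartheta,x)$, so all suprema can be taken over countable sets. The summands $\Omega_{it}f_{it}(\vartheta,D_{it})/\pi$ are bounded by $2B_*/\pi$, and their second moments sum to at most $4R_*^2/\pi$.

Put $\zeta^2=(r+p)n\ell/\pi$. I claim that the expected supremum of the centered sum is at most $C(R_*\zeta+B_*\zeta^2)$. By symmetrization, it suffices to prove this for the sums with Rademacher signs $e_{it}$ inserted, conditionally on $Y$.

Let $\mathcal G$ consist of the multiples of $(NT)^{-3}$ in $[-5B_*,5B_*]$. Call two values of $\vartheta$ equivalent if they give the same signs to $Z_{it}-y$, $\xi_{it}(\delta)-y$ and $u-y$ for all $i,t$ and all $y\in\mathcal G$. Write $M$ as a product of two factors with $r$ columns, and absorb $1/s$ in $a$. These expressions are then polynomials of degree at most four in $(r+1)(N+T)+2p+1$ variables. By (b), there are at most $\exp(C(r+p)n\ell)$ classes.

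Within a class, $f_{it}(\vartheta,D_{it})$ varies by at most $(2+2B_*)(NT)^{-3}$. Since $\pi\ge1/(NT)$, the whole sum varies by at most 4. It is thus enough to consider one representative of each class.

For a fixed representative, $x\mapsto f_{it}(\vartheta,x)-f_{it}(\vartheta,0)$ is 1-Lipschitz and vanishes at zero. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), the bound $|f_{it}(\vartheta,0)|\le|\xi_{it}(\delta)|$ and (c) give

$$
\mathbb E\sup_D\Big|\frac1\pi\sum_{i,t}e_{it}\Omega_{it}f_{it}(\vartheta,D_{it})\Big|
\le\frac{2R_*}\pi\,\mathbb E\|(e_{it}\Omega_{it})\|+\frac{R_*}{\sqrt\pi}\le CR_*\zeta .
$$

Apply (a) to each representative, take a union bound over the classes and integrate the tail. This proves the claim.

Now apply (a) to the original centered sum with $x=n$. Recall that $n\ell/\pi=H/K^{48}$. With probability at least $1-e^{-n}$, its supremum is at most

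$$
C(R_*\zeta+B_*\zeta^2)\le K^{-23}R_*\sqrt H+K^{-47}B_*H .
$$

For Step 1 this is at most $g$. For Step 2, $R_2=64K^{22}\ell\sqrt H$, so it is at most $H\ell$. □

*Proof of Lemma A2.* Let $\mathcal I$ contain the first $\varphi$ row layers and $\mathcal J$ the first $\psi$ column layers. Each of their $\varphi\psi$ blocks has an entry larger than $\gamma$ in absolute value. Set $x$ and $y$ to zero outside $\mathcal I$ and $\mathcal J$. On these sets, choose them to maximize

$$
\frac1\varphi\sum_{i\in\mathcal I}\log x_i+\frac1\psi\sum_{t\in\mathcal J}\log y_t
\quad\text{subject to}\quad x_i,y_t\in(0,1],\quad x_iy_t|\Delta_{it}|\le\gamma .
$$

A maximizer exists because the upper level sets are compact. It remains to show that more than $\varphi\psi/(64k^2)$ entries of $D$ have absolute value at least $1/(2k^2)$.

Suppose not, and apply Lemma 1 to $D$ on $\mathcal I\times\mathcal J$. Let $\mathcal I_0$ contain its row layers numbered at most $\varphi/(8k)$, and $\mathcal J_0$ its column layers numbered at most $\psi/(8k)$. Then $|\mathcal I_0|\le\varphi/8$ and $|\mathcal J_0|\le\psi/8$. By (3.1), $|D_{it}|<1/2$ whenever $i\notin\mathcal I_0$ and $t\notin\mathcal J_0$.

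Let $n_1$ count the rows of $\mathcal I\setminus\mathcal I_0$ with $x_i<1$, and $n_2$ the columns of $\mathcal J\setminus\mathcal J_0$ with $y_t<1$. Multiply these weights by $\omega>1$, and divide the weights on $\mathcal I_0$ and $\mathcal J_0$ by $\omega$. For $\omega$ near one, all constraints still hold. Optimality therefore requires

$$\frac{n_1}\varphi+\frac{n_2}\psi\le\frac{|\mathcal I_0|}\varphi+\frac{|\mathcal J_0|}\psi\le\frac14 .$$

So at most $3\varphi/8$ rows of $\mathcal I$ and at most $3\psi/8$ columns of $\mathcal J$ have weight below one. Some original block then has all its weights equal to one. Its largest entry violates the constraint, a contradiction. □

## Appendix D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By symmetry, assume $T\ge N$. Form $r$ disjoint groups of $\lfloor1/\pi\rfloor$ rows. For each group and column, draw one value from $\{-\alpha,\alpha\}$, uniformly and independently, and assign it to all those cells of $L_0$. Set the other rows to zero. The rank is at most $r$.

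Independently across cells, with probability $1/2$ let $Y_{it}$ be uniform on $[L_{0,it}-\sigma,L_{0,it}+\sigma]$, and call the cell informative. Otherwise let $Y_{it}=\pm3\alpha$ with equal probabilities. Assumption 2 holds with $c=1/4$.

For a given group and column, no cell is both observed and informative with probability $(1-\pi/2)^{\lfloor1/\pi\rfloor}\ge1/2$. On this event the assigned value is independent of the data. Each cell in the groups is therefore missed by at least $\alpha$ with probability at least $1/4$. There are at least $rT/(2\pi)$ such cells, and some realization of $L_0$ attains the average. □

*Proof of Proposition 2.* Let $k=2^m$. I first construct $y\in\mathbb R^k$, orthogonal vectors $o_1,\dots,o_k\in\{\pm1\}^k$, and $z_j\in\operatorname{span}(o_1,\dots,o_{j-1})$ such that $\operatorname{sgn}(y-z_j)=o_j$.

For $k=1$, take $y=o_1=1$ and $z_1=0$. To pass from $k$ to $2k$, take a small $\rho>0$ and replace $y$ by $(y+\rho y,\,y-\rho y)$. The first $k$ new pairs are $(o_j,o_j)$ and $(z_j,z_j)$. The last $k$ are $(o_j,-o_j)$ and $(y+\rho z_j,\,y-\rho z_j)$. The sign conditions hold for small $\rho$. The span conditions hold because $(y,y)$ is spanned by the first $k$ new vectors.

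Let $O$ have rows $o_j'$, and write $z_j=\sum_{l<j}c_{jl}o_l$. For small $\omega>0$, put $x_j=\omega^j$. Define a symmetric matrix $W$ by $W_{jj}=\omega^{1/4}x_j$ and $W_{jl}=x_jc_{jl}$ for $l<j$. As $\omega\to0$,

$$\operatorname{diag}(x)^{-1/2}\,W\operatorname{diag}(x)^{-1/2}=\omega^{1/4}I+\mathcal O(\omega^{1/2}),$$

and row $j$ of $WO$, divided by $x_j$, tends to $z_j'$. Hence for small $\omega$, $W$ is positive definite and $\operatorname{sgn}(xy'-WO)=O$. Since $z_1=0$, we also have $\|WO\|_\infty<\|xy'\|_\infty$.

Let $\mathbf 1\in\mathbb R^q$ be the vector of ones. Let $\tilde y$ be a small perturbation of $y\otimes\mathbf 1$ with distinct coordinates. Set

$$
\Xi=O\otimes\mathbf 1\mathbf 1',\qquad M=\chi\,(WO)\otimes\mathbf 1\mathbf 1',\qquad L_0=\chi\,(x\otimes\mathbf 1)\,\tilde y' .
$$

Take $\chi$ so large that all entries of $L_0-M$ exceed one in absolute value, and any two entries in a row of $L_0$ differ by more than two. Then $\operatorname{sgn}(Y-M)=\Xi$ and $\|M\|_\infty\le\|L_0\|_\infty$.

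We have $\|\Xi\|=q\sqrt k=\sqrt{qN}$ and $\langle\Xi,M\rangle=\chi q^2k\operatorname{tr}W=\|\Xi\|\,\|M\|_*$. For every $L$, the objective in (5.1) multiplied by $2NT$ equals

$$
\|Y-L\|_1+\|\Xi\|\,\|L\|_*\ge\langle\Xi,Y-L\rangle+\langle\Xi,L\rangle=\langle\Xi,Y\rangle,
$$

with equality at the feasible point $M$. Every minimizer thus satisfies $\langle\Xi,\check L\rangle=\|\Xi\|\,\|\check L\|_*$. This forces its right singular vectors into the row space of $\Xi$.

Each row of $\check L$ is therefore constant on the $k$ consecutive blocks of $q$ columns. Within each block, it can be within distance one of at most one entry of $L_0$. □
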